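\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eqd}{\stackrel{\mathcal D}{=}}
\newcommand{\Psym}{\mathcal P_{\mathrm{sym}}}
\newcommand{\PG}{\mathcal P_{\mathrm{Gauss}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\begin{center}
{\LARGE\bfseries Characterizing Gaussian Time Series using Ordinal Patterns: A Linear Filter Approach\par}
\vspace{1em}
{Claude. Autonomous unpublished manuscript}
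\end{center}

\begin{abstract}
Many non-Gaussian time series have the same ordinal pattern symmetries as Gaussian ones. We ask which processes keep such a symmetry after every finite linear filter. We consider strongly mixing processes with continuous filtered marginals and a finite moment of some positive order. For every pattern length and every linear hypothesis on the pattern probabilities, the answer is one of four classes: all processes, the reflection symmetric ones, the Gaussian ones, or none. In particular, the single equality $p(1,3,2)=p(2,3,1)$, required after every filter, characterizes Gaussianity and yields a consistent test. The proof extends Weiss's theorem on time reversibility from independent to strongly mixing noise. Under ergodicity alone, the only further processes that keep this equality are Gaussian processes plus sinusoids with independent random phases.
\end{abstract}

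\section{Introduction}

A stationary process $X=(X_t)_{t\in\Z}$ is \emph{time reversible} if $(X_{-t})_t\eqd(X_t)_t$. It is \emph{reflection symmetric} if $X-m\eqd m-X$ for some constant $m$. Gaussian processes have both properties whatever their covariance, so these symmetries can be used to check a Gaussian model without fitting it.

Ordinal patterns \citep{BP} turn this check into a comparison of finitely many probabilities. For $x\in\R^d$ with distinct coordinates, let $\Pi(x)\in\mathcal S_d$ be its vector of ranks, and put
\[
p_X(\pi)=\PP\big(\Pi(X_0,\dots,X_{d-1})=\pi\big).
\]
Reversal and reflection act on patterns by
\[
\pi^{\mathrm{rev}}=(\pi_d,\dots,\pi_1),\qquad \pi^{\mathrm{ref}}=(d+1-\pi_1,\dots,d+1-\pi_d).
\]
Both leave $p_X$ invariant when $X$ is Gaussian; see \cite{SK}. For an arbitrary partition $\mathcal G$ of $\mathcal S_d$, \cite{BMR} construct a test of
\[
\mathcal H_0(\mathcal G):\quad p_X \text{ is constant on each } G\in\mathcal G .
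\]

They point out that $\mathcal H_0(\mathcal G)$ does not characterize a model class, and their simulations include processes with Pareto or Cauchy marginals that satisfy it. Their simulations also suggest a remedy. Continuous i.i.d.\ noise satisfies $\mathcal H_0(\mathcal G)$ for every $\mathcal G$, yet their test rejects several kinds of non-Gaussian noise once it has passed through a moving average filter. A filter can therefore expose non-Gaussianity that the patterns of the raw series hide, and it cannot create an asymmetry in a Gaussian series. This leads to our question:
\begin{quote}
\emph{Given a partition $\mathcal G$, which processes satisfy $\mathcal H_0(\mathcal G)$ after every finite linear filter?}
\end{quote}
We show that among strongly mixing processes only four answers are possible, whatever $d$ and $\mathcal G$ are. Table~\ref{tab} lists the main cases. Its fifth row says that a process is Gaussian as soon as, in each filtered version, the left and the right neighbour of a local maximum are equally likely to be the higher one.

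\begin{table}[h]
\centering
\begin{tabular}{lll}
\textbf{Classes of $\mathcal G$} & \textbf{Length} & \textbf{$\mathcal H_0$ holds after every filter for}\\ \hline
singletons & $d\ge2$ & all processes\\
$\{\pi,\pi^{\mathrm{ref}}\}$ & $d\ge2$ & exactly the reflection symmetric ones\\
$\{\pi,\pi^{\mathrm{rev}}\}$ & $d\ge3$ & exactly the Gaussian ones\\
orbits under both operations & $d\ge3$ & exactly the Gaussian ones\\
$\{(1,3,2),(2,3,1)\}$ and singletons & $d=3$ & exactly the Gaussian ones\\
$\mathcal S_d$ & $d\ge3$ & no process
\end{tabular}
\caption{The filtered null hypothesis within the class $\mathcal P$ of Section~\ref{sec:null}.}
\label{tab}
\end{table}

The closest earlier results concern linear processes. \cite{Weiss} showed that an ARMA process with i.i.d.\ noise is reversible only if it is Gaussian or its filter is symmetric or antisymmetric. This result, and the related uniqueness of non-Gaussian moving average representations, were developed by \cite{Findley}, \cite{HLP}, \cite{BD} and \cite{Cheng92,Cheng99}, and for heavy tails by \cite{GZ}. These works assume independent noise and compare entire laws. We assume no linear structure, and we compare only two probabilities per filter.

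For dependent input, our argument uses dispersion, the mechanism that drives harmonic crystals to Gaussian equilibrium in \cite{BPT} and \cite{DKS}. The theorem of \cite{DKS} needs finite variance and a summable mixing rate, and our Theorem~\ref{thm:rigid} needs neither. Counting sign changes along a family of filters is the idea behind the higher order crossings of \cite{Kedem}. \cite{NCG} test Gaussianity by testing the marginal normality of a randomly filtered series. Ordinal patterns carry no information about that marginal, so their argument does not apply here.

Section~\ref{sec:main} states the classification (Theorem~\ref{thm:class}), the extension of Weiss's theorem (Theorem~\ref{thm:rigid}), the ergodic case (Theorem~\ref{thm:erg}) and the resulting test. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:out} lists open questions. All proofs are in the appendix.

\subsection*{Notation}

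A \emph{filter} is a nonzero real Laurent polynomial $a(z)=\sum_ja_jz^j$. It acts by $(aX)_t=\sum_ja_jX_{t+j}$. Filters $a$ and $b$ are \emph{equivalent} if $b=\pm z^ka$ for some $k\in\Z$. We identify $w=(w_0,\dots,w_{d-1})\in\R^d$ with the polynomial $\sum_jw_jz^j$. Between processes, $\eqd$ means equality of all finite-dimensional distributions. Constants count as normal random variables.

A \emph{contrast} is a function $f:\mathcal S_d\to\R$. We identify it with the function $f\circ\Pi$ on $\R^d$, set to zero at ties, and we write $f[X]=\sum_\pi f(\pi)p_X(\pi)$. A contrast is \emph{even} if $f(-x)=f(x)$ and \emph{odd} if $f(-x)=-f(x)$.

\section{Main Results}\label{sec:main}

\subsection{Filtered Null Hypotheses}\label{sec:null}

All processes are strictly stationary. We use two conditions.

\begin{assumption}\label{as:M}
$\E|X_0|^\delta<\infty$ for some $\delta\in(0,1]$.
\end{assumption}

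\begin{assumption}\label{as:C}
For every filter $a$, the variable $(aX)_0$ has a continuous distribution.
\end{assumption}

Assumption~\ref{as:M} admits Cauchy and Pareto marginals. Assumption~\ref{as:C} rules out ties after filtering, and it holds whenever the finite-dimensional distributions have densities. As usual, $X$ is \emph{strongly mixing} if
\[
\alpha_n=\sup\big\{|\PP(A\cap B)-\PP(A)\PP(B)|:\ A\in\sigma(X_t,t\le0),\ B\in\sigma(X_t,t\ge n)\big\}\to0 .
\]

\begin{definition}
Let $\mathcal P$ be the class of strongly mixing processes that satisfy Assumptions~\ref{as:M} and~\ref{as:C}. Let $\Psym$ and $\PG$ consist of its reflection symmetric and its Gaussian members. For a contrast $f$ and a partition $\mathcal G$, put
\begin{align*}
\mathcal N(f)&=\{X\in\mathcal P:\ f[aX]=0\text{ for every filter }a\},\\
\mathcal N(\mathcal G)&=\{X\in\mathcal P:\ aX\text{ satisfies }\mathcal H_0(\mathcal G)\text{ for every filter }a\}.
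\end{align*}
\end{definition}

\begin{theorem}[Classification]\label{thm:class}
For every $d\ge2$ and every contrast $f$, the class $\mathcal N(f)$ is one of
\[
\emptyset\ \subset\ \PG\ \subset\ \Psym\ \subset\ \mathcal P .
\]
It is the largest of these four classes on which $X\mapsto f[X]$ vanishes identically.
\end{theorem}

The four classes form a chain. The same conclusion therefore holds for every system of linear hypotheses, and in particular for $\mathcal N(\mathcal G)$.

\begin{corollary}\label{cor:part}
Let $\mathcal G$ be a partition of $\mathcal S_d$ that does not consist of singletons only.
\begin{enumerate}
\item If every class is contained in a pair $\{\pi,\pi^{\mathrm{ref}}\}$, then $\mathcal N(\mathcal G)=\Psym$.
\item Otherwise, $\mathcal N(\mathcal G)=\PG$ if all members of $\PG$ satisfy $\mathcal H_0(\mathcal G)$, and $\mathcal N(\mathcal G)=\emptyset$ if not.
\end{enumerate}
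\end{corollary}

\begin{remark}
Corollary~\ref{cor:part} gives Table~\ref{tab}. For $d\ge3$, the pattern $\pi=(1,\dots,d-2,d,d-1)$ has $\pi^{\mathrm{rev}}\notin\{\pi,\pi^{\mathrm{ref}}\}$, so the reversal partition falls under the second case. For the last row, a uniform pattern distribution forces $\PP(X_0<X_1<X_2)=1/6$. This probability is $1/4$ for Gaussian white noise filtered by $1+z$.
\end{remark}

\subsection{Filters with Equal Output Laws}

The proof of Theorem~\ref{thm:class} has two parts. Proposition~\ref{prop:partner} in Appendix~\ref{app:aux} shows that a nontrivial identity between pattern probabilities, valid after every filter, forces two different filters to produce the same output law. The next theorem shows that one such coincidence between inequivalent filters implies Gaussianity.

\begin{theorem}[Rigidity]\label{thm:rigid}
Let $X$ be strongly mixing and satisfy Assumption~\ref{as:M}. If $aX\eqd bX$ for two inequivalent filters $a$ and $b$, then $X$ is Gaussian.
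\end{theorem}

\begin{corollary}[Weiss's theorem with dependent noise]\label{cor:weiss}
Let $\varepsilon$ be strongly mixing and time reversible, and let it satisfy Assumption~\ref{as:M}. Let $h=a/b$, where $a,b$ are filters and $b$ has no zeros on the unit circle. Suppose that $h(1/z)\neq\pm z^kh(z)$ for all $k\in\Z$. If the ARMA process $h\varepsilon$ is time reversible, then $\varepsilon$ is Gaussian.
\end{corollary}

\begin{remark}
Pattern length can be traded against the number of filters. The marginal law and the pattern probabilities of all lengths determine the law of an ergodic process with continuous marginal \citep{BS}. Hence a member of $\mathcal P$ that satisfies the reversal hypothesis for every $d$ is time reversible. By Corollary~\ref{cor:weiss}, $X\in\mathcal P$ is Gaussian if and only if the two series $X_t$ and $X_t+\frac12X_{t-1}$ satisfy the reversal hypothesis for every $d$.
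\end{remark}

\subsection{Ergodic Processes}

For $d=3$ we can drop mixing and still list all solutions. \cite{Bandt} calls
\[
\gamma[X]=p_X(2,1,3)+p_X(2,3,1)-p_X(1,3,2)-p_X(3,1,2)
\]
the \emph{rotational asymmetry} and notes that it vanishes for Gaussian and for reversible processes. The next theorem is a converse.

\begin{theorem}\label{thm:erg}
Let $X$ be ergodic and satisfy Assumptions~\ref{as:M} and~\ref{as:C}. The following are equivalent.
\begin{enumerate}
\item[(i)] $\gamma[aX]=0$ for every filter $a$.
\item[(ii)] $p_{aX}(1,3,2)=p_{aX}(2,3,1)$ for every filter $a$.
\item[(iii)] $aX$ is time reversible for every filter $a$.
\item[(iv)] $X$ has the law of
\begin{equation}\label{eq:form}
m+G_t+r_0\,\epsilon\,(-1)^t+\sum_{k\ge1}r_k\cos(\lambda_kt+U_k),\qquad t\in\Z .
\end{equation}
Here $m\in\R$, $r_k\ge0$ and $\lambda_k\in(0,\pi)$ are constants with $\sum_kr_k^2<\infty$. The process $G$ is centered stationary Gaussian, $\epsilon$ is a symmetric random sign, the $U_k$ are uniform on $[0,2\pi]$, and all of these are independent.
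\end{enumerate}
\end{theorem}

In particular, finite variance is a consequence of (i).

\subsection{Test Statistic}

Let $\mathcal G$ be the reversal partition of $\mathcal S_3$. Let $\hat p$ be the vector of pattern frequencies in $n$ consecutive windows, and let $\hat p_{\mathcal G}$ be obtained by averaging $\hat p$ within classes. The statistic of \cite{BMR} can be written as
\begin{equation}\label{eq:D2}
\hat D_2(\mathcal G)=-\|\hat p-\hat p_{\mathcal G}\|^2+\frac{1-\|\hat p\|^2}{n-1}.
\end{equation}
Enumerate the nonzero polynomials with integer coefficients as $a^{(1)},a^{(2)},\dots$, with $\deg a^{(k)}\le k$. Let $\hat D_2^{(k)}$ be \eqref{eq:D2} for the series $a^{(k)}X$, and set
\[
T_n=\sum_{k=1}^n2^{-k}\hat D_2^{(k)} .
\]
This uses at most $2n+2$ observations.

\begin{corollary}\label{cor:test}
Let $X\in\mathcal P$. Then $T_n$ converges almost surely to a constant, which is zero if $X$ is Gaussian and negative otherwise. If $X$ is Gaussian and $\sum_j\alpha_j<\infty$, then $T_n=\mathcal O_{\PP}(1/n)$. Consequently, $\PP(T_n<-n^{-1/2})$ tends to $0$ for these Gaussian processes and to $1$ for every non-Gaussian member of $\mathcal P$.
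\end{corollary}

\section{Examples}\label{sec:ex}

\paragraph*{Setting A (transformed Gaussian processes)}
\cite{BMR} consider $X_t=g(Y_t)$, where $Y$ is a Gaussian AR(1) or MA(1) process and the increasing map $g$ produces a Laplace, Pareto, logistic or Cauchy marginal. These processes belong to $\mathcal P$. They have the same ordinal patterns as $Y$, so no test based on the patterns of the raw series separates them from $Y$. By Corollary~\ref{cor:part}, each has a filtered version with $p(1,3,2)\ne p(2,3,1)$. The Pareto process is not reflection symmetric, so some filter exposes it already for $d=2$. The other three satisfy the reflection hypothesis for every $d$ after every filter.

\paragraph*{Setting B (dependent noise)}
Let $\varepsilon_t=e^{H_t}\eta_t$, where $H$ is a Gaussian AR(1) process and $\eta$ is an independent i.i.d.\ Cauchy sequence. This noise is reversible and strongly mixing, and it has no mean. By Corollary~\ref{cor:weiss}, the process $X_t=\theta X_{t-1}+\varepsilon_t$ is irreversible whenever $0<|\theta|<1$.

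\paragraph*{Setting C (filters of bounded length do not suffice)}
Fix $L\ge2$. Let $\eta_t$ be i.i.d.\ signs with mean $1/3$, and let $\epsilon$ be the stationary Markov chain of order $L$ given by $\epsilon_t=\eta_t\epsilon_{t-1}\cdots\epsilon_{t-L}$. As a chain on $\{\pm1\}^L$ it is irreducible and aperiodic, and its invariant law is uniform. Put $X_t=\epsilon_t|G_t|$, where $G$ is independent standard Gaussian white noise.

Then $X\in\mathcal P$, and any $L$ consecutive values are i.i.d.\ standard normal. The variables $X_0,\dots,X_L$ are uncorrelated, but $\E[\epsilon_0\cdots\epsilon_L]=1/3$, so $X$ is not Gaussian. Patterns of length $d$ cannot detect this with polynomial filters of degree at most $L-d$.

\paragraph*{Setting D (no mixing)}
Gaussian white noise plus an independent $\cos(t+U)$, with $U$ uniform, is ergodic, non-Gaussian and of the form \eqref{eq:form}. So strong mixing cannot be replaced by ergodicity in Theorems~\ref{thm:class} and~\ref{thm:rigid}. Gaussian white noise multiplied by an independent positive random scale of infinite variance satisfies (iii) of Theorem~\ref{thm:erg} but not (iv). So ergodicity cannot be dropped there.

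\section{Outlook and Discussion}\label{sec:out}

Combined with linear filtering, ordinal symmetry tests identify exactly two nontrivial properties, reflection symmetry and Gaussianity. Patterns of length two suffice for the first, and patterns of length three for the second.

Our results do not say which filter detects a given alternative, and by Setting C no bound on its length holds uniformly over $\mathcal P$. A data-driven choice of filters, and critical values for $T_n$ at a fixed level, would be needed for good power in finite samples. We also do not know whether Theorem~\ref{thm:rigid} holds without Assumption~\ref{as:M}, or for all processes that are weakly mixing in the sense of ergodic theory.

\begin{thebibliography}{99}\small
\bibitem[Bandt(2023)]{Bandt} Bandt, C. (2023). Statistics and modelling of order patterns in univariate time series. arXiv:2212.14386.
\bibitem[Bandt and Pompe(2002)]{BP} Bandt, C. and Pompe, B. (2002). Permutation entropy: a natural complexity measure for time series. \emph{Phys. Rev. Lett.} 88, 174102.
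\bibitem[Bandt and Shiha(2007)]{BS} Bandt, C. and Shiha, F. (2007). Order patterns in time series. \emph{J. Time Ser. Anal.} 28, 646--665.
\bibitem[Betken et~al.(2026)]{BMR} Betken, A., Micali, G. and Ruiz Mar\'in, M. (2026). Symmetry testing in time series using ordinal patterns: a U-statistic approach. arXiv:2601.14223.
\bibitem[Boldrighini et~al.(1983)]{BPT} Boldrighini, C., Pellegrinotti, A. and Triolo, L. (1983). Convergence to stationary states for infinite harmonic systems. \emph{J. Stat. Phys.} 30, 123--155.
\bibitem[Breidt and Davis(1992)]{BD} Breidt, F.~J. and Davis, R.~A. (1992). Time-reversibility, identifiability and independence of innovations for stationary time series. \emph{J. Time Ser. Anal.} 13, 377--390.
\bibitem[Cheng(1992)]{Cheng92} Cheng, Q. (1992). On the unique representation of non-Gaussian linear processes. \emph{Ann. Statist.} 20, 1143--1145.
\bibitem[Cheng(1999)]{Cheng99} Cheng, Q. (1999). On time-reversibility of linear processes. \emph{Biometrika} 86, 483--486.
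\bibitem[Doob(1953)]{Doob} Doob, J.~L. (1953). \emph{Stochastic Processes}. Wiley.
\bibitem[Dudnikova et~al.(2003)]{DKS} Dudnikova, T.~V., Komech, A.~I. and Spohn, H. (2003). On the convergence to statistical equilibrium for harmonic crystals. \emph{J. Math. Phys.} 44, 2596--2620.
\bibitem[Findley(1986)]{Findley} Findley, D.~F. (1986). The uniqueness of moving average representations with independent and identically distributed random variables for non-Gaussian stationary time series. \emph{Biometrika} 73, 520--521.
\bibitem[Gouri\'eroux and Zako\"ian(2015)]{GZ} Gouri\'eroux, C. and Zako\"ian, J.-M. (2015). On uniqueness of moving average representations of heavy-tailed stationary processes. \emph{J. Time Ser. Anal.} 36, 876--887.
\bibitem[Hallin et~al.(1988)]{HLP} Hallin, M., Lef\`evre, C. and Puri, M.~L. (1988). On time-reversibility and the uniqueness of moving average representations for non-Gaussian stationary time series. \emph{Biometrika} 75, 170--171.
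\bibitem[Kagan et~al.(1973)]{KLR} Kagan, A.~M., Linnik, Yu.~V. and Rao, C.~R. (1973). \emph{Characterization Problems in Mathematical Statistics}. Wiley.
\bibitem[Kedem(1994)]{Kedem} Kedem, B. (1994). \emph{Time Series Analysis by Higher Order Crossings}. IEEE Press.
\bibitem[Maruyama(1949)]{Mar} Maruyama, G. (1949). The harmonic analysis of stationary stochastic processes. \emph{Mem. Fac. Sci. Kyushu Univ. A} 4, 45--106.
\bibitem[Nieto-Reyes et~al.(2014)]{NCG} Nieto-Reyes, A., Cuesta-Albertos, J.~A. and Gamboa, F. (2014). A random-projection based test of Gaussianity for stationary processes. \emph{Comput. Statist. Data Anal.} 75, 124--141.
\bibitem[Rudin(1962)]{Rudin} Rudin, W. (1962). \emph{Fourier Analysis on Groups}. Interscience.
\bibitem[Sinn and Keller(2011)]{SK} Sinn, M. and Keller, K. (2011). Estimation of ordinal pattern probabilities in Gaussian processes with stationary increments. \emph{Comput. Statist. Data Anal.} 55, 1781--1790.
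\bibitem[Theiler et~al.(1992)]{Theiler} Theiler, J., Eubank, S., Longtin, A., Galdrikian, B. and Farmer, J.~D. (1992). Testing for nonlinearity in time series: the method of surrogate data. \emph{Physica D} 58, 77--94.
\bibitem[Varchenko and Gel'fand(1987)]{VG} Varchenko, A.~N. and Gel'fand, I.~M. (1987). Heaviside functions of a configuration of hyperplanes. \emph{Funct. Anal. Appl.} 21, 255--270.
\bibitem[Volkonskii and Rozanov(1959)]{VR} Volkonskii, V.~A. and Rozanov, Yu.~A. (1959). Some limit theorems for random functions I. \emph{Theory Probab. Appl.} 4, 178--197.
\bibitem[Weiss(1975)]{Weiss} Weiss, G. (1975). Time-reversibility of linear stochastic processes. \emph{J. Appl. Probab.} 12, 831--836.
\end{thebibliography}

\appendix
\begin{center}\textbf{\Large Appendix}\end{center}

Appendix~\ref{app:aux} develops the tools: smooth filters, a basis for contrasts, the passage from contrasts to output laws, and phase invariance. Appendix~\ref{app:proofs} derives the results of Section~\ref{sec:main} from them.

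\section{Auxiliary Results}\label{app:aux}

\paragraph*{Smooth filters}
A \emph{smooth filter} is a $2\pi$-periodic $C^\infty$ function $h(\lambda)=\sum_jh_je^{ij\lambda}$ with real coefficients. A filter is a smooth filter via $z=e^{i\lambda}$. Under Assumption~\ref{as:M}, fix an integer $\ell>1/\delta$. Since $\delta\le1$,
\begin{equation}\label{eq:cont}
\E\Big(\sum_j|h_jX_j|\Big)^\delta\le\E|X_0|^\delta\sum_j|h_j|^\delta\le C\|h\|_{C^\ell}^\delta .
\end{equation}
Thus $(hX)_t=\sum_jh_jX_{t+j}$ defines a stationary process that satisfies Assumption~\ref{as:M} and is ergodic if $X$ is. Moreover $g(hX)=(gh)X$, and smooth filters preserve both Gaussianity and equality in law. We use three further facts.

\begin{enumerate}
\item[(F1)] Let $\Delta\ne0$ be an even real trigonometric polynomial. Then $\Delta^{\ell+1}$ is a $C^\ell$-limit of smooth filters that vanish near the zeros of $\Delta$. Indeed, take $\Delta^{\ell+1}(1-\chi(n\Delta))$, where $\chi\in C_c^\infty(\R)$ equals $1$ near $0$.
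\item[(F2)] Let $X$ be strongly mixing. If $\eta_1,\dots,\eta_m$ have modulus at most $1$ and are functions of time blocks of $X$ at mutual distance at least $n$, then $|\E\prod_i\eta_i-\prod_i\E\eta_i|\le16m\alpha_n$ \citep{VR}. Consequently, for $\xi=hX$ the finite-dimensional distributions of $(\xi_{jN})_{j\in\Z}$ converge, as $N\to\infty$, to those of independent copies $\xi^{(j)}$ of $\xi_0$. For smooth $h$ this follows by truncation and \eqref{eq:cont}.
\item[(F3)] Let $U$ and $V$ be independent. If $U+V$ is normal, then so is $U$ (Cram\'er). If $U+V$ and $U-V$ are independent, then $U$ is normal (Kac--Bernstein). No moments are assumed; see \cite{KLR}.
\end{enumerate}

\begin{lemma}\label{lem:allpass}
Let Assumption~\ref{as:M} hold and let $aX\eqd bX$. Then $|a|=|b|$ on the unit circle, or $DX=0$ for some filter $D$.
\end{lemma}

\begin{proof}
Suppose that $\Delta=|a|^2-|b|^2$ is not identically zero. Let $h$ be a smooth filter supported in $\{\Delta>0\}$. Applying $h/a$ to $aX\eqd bX$ gives $hX\eqd h(b/a)X$. By iteration, $hX\eqd h(b/a)^nX$ for all $n$. Since $\|h(b/a)^n\|_{C^\ell}\to0$, \eqref{eq:cont} gives $hX=0$. The same argument applies on $\{\Delta<0\}$. Hence $hX=0$ whenever $h$ vanishes near the zeros of $\Delta$, and (F1) yields $\Delta^{\ell+1}X=0$.
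\end{proof}

\begin{lemma}\label{lem:cancel}
Let $X$ be strongly mixing and satisfy Assumption~\ref{as:M}.
\begin{enumerate}
\item[(a)] If $DX$ is Gaussian for some filter $D$, then $X$ is Gaussian.
\item[(b)] If $V=(1-z^k)X$ satisfies $V\eqd-V$ for some $k\ge1$, then $X$ is reflection symmetric.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Factors of $D$ without zeros on the unit circle have smooth inverses. We may therefore assume $D=\prod_{l=1}^q(z-\zeta_l)$ with $|\zeta_l|=1$. The real polynomial
\[
\prod_{l=1}^q(z^N-\zeta_l^N)=\sum_{j=0}^qc_{N,j}z^{jN}
\]
is a multiple of $D$, with $c_{N,q}=1$ and $|c_{N,j}|\le2^q$. Let $a$ be any filter and $\xi=aX$. Then $\sum_jc_{N,j}\xi_{jN}$ is normal. Along a subsequence $c_{N,j}\to c_j$, and by (F2) the limit $\sum_jc_j\xi^{(j)}$ is normal. Since $c_q=1$, (F3) shows that $\xi_0$ is normal.

(b) Let $m$ be the unique solution of $\E\arctan(X_0-m)=0$. Each sequence $(X_{t+jk})_j$ is ergodic. Hence, almost surely, $x=X_t-m$ is the unique solution of
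\[
\lim_{n\to\infty}\frac1n\sum_{j=1}^n\arctan(X_{t+jk}-X_t+x)=0 .
\]
The left side depends only on $(V,x)$, and it changes sign when $(V,x)$ does. So $X-m$ is an odd measurable function of $V$.
\end{proof}

\paragraph*{A basis for contrasts}
We order contrasts by their degree as polynomials in the signs $\sgn(x_j-x_i)$. This filtration is due to \cite{VG}. We give a direct proof of the facts we need.

A \emph{path system} $F$ is a partition of $\{0,\dots,d-1\}$ into blocks, each listed in an order that begins with its least element. Cycle notation for permutations shows that there are $d!$ path systems. Consecutive entries $i,j$ of a list form an edge $i\to j$, and $|F|$ is the number of edges. Put
\[
s_F(x)=\prod_{i\to j}\sgn(x_j-x_i),\qquad W_F=\operatorname{span}\{z^j-z^i:\ i\to j\}\subset\R^d .
\]
The space $W_F$ consists of the vectors whose coordinates sum to zero on each block. It determines the blocks and has dimension $|F|$. We use the $w_j$ with $j$ not first in its list as coordinates on $W_F$, with Lebesgue measure $dw$. For such $j$, let $u_j(w)$ be the sum of $w_j$ and the coordinates that follow it in its list. Then $w=\sum_{i\to j}u_j(w)(z^j-z^i)$, and the map $w\mapsto(u_j(w))_j$ has determinant $1$. Set
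\[
R_F(w)=\prod_j u_j(w)^{-1}.
\]

Write $\hat g(w)=\int e^{i\langle w,x\rangle}g(x)\,dx$. Let $A=\{\hat g:g\in L^1(\R^d)\}$, with norm $\|\hat g\|_A=\|g\|_1$. A contrast $f$ defines a bounded functional on $A$ by $\Lambda_f(\hat g)=\int fg\,dx$.

\begin{lemma}\label{lem:basis}
Let $f=\sum_Fc_Fs_F$, and let $F_0$ have the largest number $r$ of edges among the systems with $c_F\ne0$. Suppose $r\ge1$ and put $W=W_{F_0}$. Let $K_1$ be the union of the spaces $W_F\ne W$ with $c_F\ne0$ and of the polar hyperplanes in $W$ of all $R_F$ with $W_F=W$. Then $R=\sum_{F:W_F=W}c_FR_F$ is not identically zero, and
\begin{equation}\label{eq:FT}
\Lambda_f(\varphi)=(\pi i)^{-r}\int_W\varphi R\,dw\qquad\text{for all }\varphi\in C_c^\infty(\R^d\setminus K_1).
\end{equation}
Moreover, the functions $s_F$ form a basis of the space of contrasts.
\end{lemma}

\begin{proof}
The integrals $(\pi i)^{-1}\int_{1/n<|u|<n}e^{iuy}\,du/u$ converge boundedly to $\sgn y$. For a Schwartz function $\varphi$, this gives
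\[
\Lambda_{s_F}(\varphi)=\lim_{n\to\infty}(\pi i)^{-|F|}\int_{W_F\cap\{1/n<|u_j|<n\ \forall j\}}\varphi R_F\,dw ,
\]
and \eqref{eq:FT} follows.

When all free coordinates $w_j$ are positive, $R_F(w)=\int_{C_F}\exp(-\sum_jw_jy_j)\,dy$. Here $C_F$ is the cone of positive vectors $(y_j)$ that increase along each list. Different systems with the same blocks have disjoint cones. By uniqueness of the Laplace transform, their functions $R_F$ are linearly independent, so $R\not\equiv0$.

By maximality of $r$, the set $K_1\cap W$ is a finite union of proper subspaces of $W$. Hence \eqref{eq:FT} shows that $f\ne0$. If instead $r=0$, then $f$ is a nonzero constant. So the $d!$ contrasts $s_F$ are linearly independent and form a basis.
\end{proof}

Call $F$ \emph{anchored} if it has no edges or has an edge at $0$. Every path system becomes anchored when its edges are translated to the left. Doing this to each term of $f=\sum_Fc_Fs_F$ gives the \emph{reduced contrast} $f^\circ$, which satisfies
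\begin{equation}\label{eq:cob}
f(x)-f^\circ(x)=g(x_1,\dots,x_{d-1})-g(x_0,\dots,x_{d-2})
\end{equation}
for some contrast $g$ of length $d-1$. Therefore $f[Y]=f^\circ[Y]$ for every stationary $Y$ without ties. Since $s_F(-x)=(-1)^{|F|}s_F(x)$, reduction commutes with taking even and odd parts.

\begin{lemma}\label{lem:noncob}
Let $\pi'\notin\{\pi,\pi^{\mathrm{ref}}\}$. Then $f^\circ\ne0$ for both
\[
f=\mathds 1_\pi-\mathds 1_{\pi^{\mathrm{ref}}}\qquad\text{and}\qquad f=\mathds 1_\pi+\mathds 1_{\pi^{\mathrm{ref}}}-\mathds 1_{\pi'}-\mathds 1_{(\pi')^{\mathrm{ref}}} .
\]
The first claim also holds for $d=2$, where no such $\pi'$ exists.
\end{lemma}

\begin{proof}
Suppose $f^\circ=0$, so that $f$ equals the right side of \eqref{eq:cob}. For $d=2$ this is zero, which is impossible. For $d=3$ it is a nonzero multiple of $\sgn(x_2-x_1)-\sgn(x_1-x_0)$. That contrast is odd and is supported on four patterns, which fits neither choice of $f$.

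Let $d\ge4$, and fix $x_1,\dots,x_{d-2}$ in the relative order prescribed by $\pi$. These points cut the line into $d-1\ge3$ intervals. Reflection changes their relative order, so at most two patterns in the support of $f$ are compatible with them. Hence one of the intervals has the property that $f=0$ whenever $x_0$ lies in it, and likewise for $x_{d-1}$. By \eqref{eq:cob}, $f$ is a function of $x_0$ plus a function of $x_{d-1}$. Both functions must then be constant, and $f=0$ for these $x_1,\dots,x_{d-2}$. This contradicts $f(\pi)=1$.
\end{proof}

\paragraph*{From contrasts to output laws}
Let $\mu_a$ be the law of $((aX)_0,\dots,(aX)_{d-1})$. Its characteristic function is $\hat\mu_a(w)=\E\exp(i(waX)_0)$. Thus $\overline{\hat\mu_a}=\hat\mu_{-a}$, and
\begin{equation}\label{eq:sep}
wX\eqd w'X\quad\Longleftrightarrow\quad\hat\mu_a(w)=\hat\mu_a(w')\text{ for every filter }a .
\end{equation}

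\begin{lemma}\label{lem:conv}
Let $X$ be ergodic and satisfy Assumption~\ref{as:C}, and let $f[aX]=0$ for every filter $a$. Then $\int f\,d(\mu_{a_1}*\dots*\mu_{a_k})=0$ for all $k\ge1$ and all filters $a_1,\dots,a_k$.
\end{lemma}

\begin{proof}
Let $N_1,\dots,N_k$ be independent and uniform on $\{1,\dots,n\}$, and put $b=\sum_lz^{N_l}a_l$. Let $\bar\mu_n$ be the average of $\mu_b$ over $N_1,\dots,N_k$. Since $\PP(b=0)\le1/n$, we have $\int f\,d\bar\mu_n\to0$. The characteristic function of $\bar\mu_n$ is
\[
\E\prod_{l=1}^k\frac1n\sum_{t=1}^n\exp\big(i(wa_lX)_t\big),
\]
which tends to $\prod_l\hat\mu_{a_l}(w)$ by the ergodic theorem. So $\bar\mu_n$ converges weakly to the convolution. By Assumption~\ref{as:C}, the convolution gives no mass to the hyperplanes $\{x_i=x_j\}$. The bounded function $f$ is continuous outside these hyperplanes, and the claim follows.
\end{proof}

\begin{proposition}\label{prop:partner}
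Let $X$ be ergodic and satisfy Assumption~\ref{as:C}. Let $f=f^\circ\ne0$ be even or odd, and suppose $f[aX]=0$ for every filter $a$. Let $W$ be as in Lemma~\ref{lem:basis}. Then there is a dense open set $O\subset W\setminus\{0\}$, invariant under nonzero scalars, with the following property. For each $w\in O$ there is a nonzero $w'\in\R^d$ with $w'(1)=0$ and $w'X\eqd wX$, such that either $w'$ is not equivalent to $w$, or $f$ is odd and $w'=-w$.
\end{proposition}

\begin{proof}
Since $f[X]=0$, the contrast $f$ is not constant, so $r\ge1$.

\emph{Step 1: the set $O$.} If $k\ne0$ and $c_F\ne0$, then $z^kW\not\subset W_F$. Otherwise maximality of $r$ would give $z^kW=W_F$. But both systems are anchored, so the lowest exponent occurring in $z^kW$ is $k$, and in $W_F$ it is $0$. Let $O$ be the set of $w\in W\setminus K_1$ such that $R(w)\ne0$ and $z^kw\notin W_F$ for all these $k$ and $F$. Only $|k|<d$ matters, so $O$ is open and dense in $W$. It is invariant under nonzero scalars because $R$ is homogeneous.

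Fix $w^*\in O$. Replacing $f$ by $-f$ if necessary, assume $R(w^*)>0$. The set
\[
K=K_1\cup\{w\in W\setminus K_1:\ R(w)\le0\}
\]
is closed and does not contain $w^*$. We claim that some $w'\in K$ satisfies $w'X\eqd w^*X$.

This claim proves the proposition. Indeed, $w'\ne0$ by Assumption~\ref{as:C}, and $w'$ lies in some $W_F$ with $c_F\ne0$, so $w'(1)=0$. If $w'=\pm z^kw^*$, then $k=0$ by the choice of $O$, and hence $w'=-w^*$. Since $-w^*\notin K_1$, we get $0\ge R(-w^*)=(-1)^rR(w^*)$. So $r$ is odd, and therefore $f$ is odd.

Suppose from now on that the claim is false.

\emph{Step 2: a function that peaks away from $K$.} Let $\nu$ be the law of $\sum_{l=1}^dg_l\mathbf X^{(l)}$, where the $\mathbf X^{(l)}$ are copies of $(X_0,\dots,X_{d-1})$, the $g_l$ are standard normal, and all are independent. By Assumption~\ref{as:C}, the $\mathbf X^{(l)}$ are almost surely linearly independent. So $\nu$ is a mixture of nondegenerate centered normal laws. Hence $\hat\nu\in A$, $\hat\nu>0$, and $\hat\nu$ vanishes at infinity.

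Let $\mathcal B\subset A$ be the complex span of the products $\hat\nu^{\,l}\hat\mu_{a_1}\cdots\hat\mu_{a_k}$ with $l\ge1$ and $k\ge0$. It is closed under multiplication. Conditioning on the $g_l$ shows that $\nu$ is a mixture of convolutions of laws $\mu_a$ with constant filters $a$. By Lemma~\ref{lem:conv}, $\Lambda_f$ therefore vanishes on $\mathcal B$.

The set $K_0=\{w\in K:\hat\nu(w)\ge\hat\nu(w^*)/2\}$ is compact. By \eqref{eq:sep} and our supposition, there are filters $a_1,\dots,a_m$ such that
\[
q(w)=\frac1{4m}\sum_{l=1}^m|\hat\mu_{a_l}(w)-\hat\mu_{a_l}(w^*)|^2\in[0,1]
\]
is positive on $K_0$. For large $N$, the function $\varphi=(1-q)^N\hat\nu/\hat\nu(w^*)$ satisfies
\[
\varphi\in\mathcal B,\qquad\varphi\ge0,\qquad\varphi(w^*)=1,\qquad\varphi\le\tfrac12\ \text{ on }K .
\]

\emph{Step 3: high powers of $\varphi$.} The set $\{\varphi\ge3/4\}$ is compact and disjoint from $K$. Choose $\eta_0,\eta\in C_c^\infty(\R^d\setminus K)$ with values in $[0,1]$, such that $\eta_0=1$ on this set and $\eta=1$ on $\supp\eta_0$. Then $\psi=(1-\eta_0)\varphi$ lies in $A$, satisfies $\|\psi\|_\infty\le3/4$, and
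\[
(1-\eta)\varphi^n=(1-\eta)\psi^n .
\]
The spectral radius formula in $L^1(\R^d)$ states that $\|\psi^n\|_A^{1/n}\to\|\psi\|_\infty$; see \cite{Rudin}. Multiplication by $1-\eta$ is bounded on $A$, so
\[
\Lambda_f\big((1-\eta)\varphi^n\big)=\mathcal O(0.8^n).
\]
Schwartz functions are dense in $A$, so \eqref{eq:FT} also holds for $\eta\varphi^n$. As $R>0$ on $W\setminus K$,
\[
|\Lambda_f(\eta\varphi^n)|=\pi^{-r}\int_W\eta\varphi^nR\,dw\ \ge\ \pi^{-r}\,0.9^n\int_{W\cap\{\varphi>0.9\}}R\,dw .
\]
The last integral is positive because $\varphi(w^*)=1$. Hence $\Lambda_f(\varphi^n)\ne0$ for large $n$, although $\varphi^n\in\mathcal B$. This contradiction proves the claim.
\end{proof}

\paragraph*{Phase invariance}
Call $Y$ \emph{phase invariant} if $e^{i\theta}Y\eqd Y$ for every smooth, odd, $2\pi$-periodic real function $\theta$. This is the invariance behind the phase-randomized surrogates of \cite{Theiler}.

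\begin{proposition}\label{prop:phase}
Let $X$ be ergodic and satisfy Assumption~\ref{as:M}. If $(1-z)X$ is phase invariant, then $X$ has the law of \eqref{eq:form}.
\end{proposition}

\begin{proof}
\emph{Step 1: finite variance.} If $V$ is ergodic and $\PP(|V_0|>B)\le1/4$, then
\begin{equation}\label{eq:fatou}
\E(|V_0|-B)_+^2\le2\sup_{j\ge1}\E(V_{2j}-V_0)^2 .
\end{equation}
Indeed, $(|V_0|-B)_+^2\mathds 1\{|V_{2j}|\le B\}\le(V_{2j}-V_0)^2$, and almost surely the $j$ with $|V_{2j}|\le B$ have lower density at least $1/2$. Averaging over $j$ and applying Fatou's lemma gives \eqref{eq:fatou}.

Choose $B$ with $\PP(|X_0|>B/2)\le1/64$. For $l\ge1$, the process $Z=(1-z^{2l})X$ is ergodic and phase invariant, and $\PP(|Z_0|>B)\le1/32$. If $h$ is smooth, real and odd with $|h|\le1/2$, then $ih=(e^{i\theta}-e^{-i\theta})/2$ with $\theta=\arcsin h$. Therefore
\begin{equation}\label{eq:tight}
\PP\big(|(ihZ)_s|>B\big)\le1/16\qquad\text{for all }s\in\Z .
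\end{equation}

Let $n=2m+1$ and $\omega_k=2\pi k/n$. The Fej\'er kernel $\Phi(\lambda)=\sum_{|t|\le m}(1-|t|/m)e^{it\lambda}$ is nonnegative and satisfies $\sum_{|k|\le m}\Phi(\lambda-\omega_k)=n$. So for all signs $\epsilon_k$, \eqref{eq:tight} applies to
\[
h(\lambda)=\frac1{2n}\sum_{k=1}^m\epsilon_k\big(\Phi(\lambda-\omega_k)-\Phi(\lambda+\omega_k)\big).
\]
For this $h$ we have $(ihZ)_s=\sum_k\epsilon_k\beta_k$, where
\[
\beta_k=\frac1n\sum_{t=1}^m\Big(1-\frac tm\Big)\sin(t\omega_k)(Z_{s+t}-Z_{s-t}),\qquad
\sum_{k=1}^m\beta_k^2=\frac1{4n}\sum_{t=1}^m\Big(1-\frac tm\Big)^2(Z_{s+t}-Z_{s-t})^2 .
\]
The second identity is the orthogonality of the discrete sine transform. Take independent symmetric signs. By the Paley--Zygmund inequality, $|\sum_k\epsilon_k\beta_k|\ge\frac12(\sum_k\beta_k^2)^{1/2}$ with conditional probability at least $3/16$. With \eqref{eq:tight}, this gives $\PP(\sum_k\beta_k^2>4B^2)\le1/3$. Hence, with probability at least $1/3$,
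\[
\sum_{1\le t\le m/2}(Z_{s+t}-Z_{s-t})^2\le64nB^2\qquad\text{for both }s=0\text{ and }s=j .
\]
Since $Z_{t+2j}-Z_t=(Z_{j+(t+j)}-Z_{j-(t+j)})-(Z_t-Z_{-t})$, on this event
\[
\sum_{1\le t\le m/2-j}(Z_{t+2j}-Z_t)^2\le256nB^2 .
\]
Let $m\to\infty$. The ergodic theorem for nonnegative functions gives $\E(Z_{2j}-Z_0)^2\le1024B^2$ for every $j\ge1$. By \eqref{eq:fatou} for $Z$, the quantity $\E Z_0^2=\E(X_{2l}-X_0)^2$ is bounded uniformly in $l$. By \eqref{eq:fatou} for $X$, it follows that $\E X_0^2<\infty$.

\emph{Step 2: randomizing the phases.} Assume $\E X_0=0$, and write $X_t=\int_{(-\pi,\pi]}e^{it\lambda}M(d\lambda)$, with spectral measure $\sigma$. By ergodicity, $\sigma(\{0\})=0$, and each shift-invariant variable $|M(\{\lambda\})|$ is constant. Since $\sigma(\{0\})=0$, every filter is an $L^2(\sigma)$-limit of filters divisible by $1-z$. By $L^2$ approximation, $e^{i\theta}M\eqd M$ for every bounded measurable odd $\theta$ with $\theta(\pi)=0$. By stationarity, also $e^{i\lambda}M\eqd M$, and this multiplier equals $-1$ at $\pi$. Hence
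\begin{equation}\label{eq:unimod}
uM\eqd M\qquad\text{for all measurable }u\text{ with }|u|=1\text{ and }u(-\lambda)=\overline{u(\lambda)} .
\end{equation}

Let $\lambda_1,\lambda_2,\dots$ be the atoms of $\sigma$ in $(0,\pi)$, and let $C$ be the rest of $(0,\pi)$. Put $r_k=2|M(\{\lambda_k\})|$ and $r_0=|M(\{\pi\})|$. Let $\mathcal D_n$ be the partition of $C$ by $2^n$ intervals of equal length. Fix a filter $a$, and put $c_I=\int_Ia\,dM$ and $\tau(I)=\int_I|a|^2d\sigma$. In \eqref{eq:unimod}, choose independent uniform phases on the atoms $\lambda_k$ and on the sets $I\in\mathcal D_n$, and an independent symmetric sign at $\pi$. With $J_0(x)=\E e^{ix\cos U_1}$, we obtain
\begin{equation}\label{eq:cf}
\E e^{i(aX)_0}=\cos\big(r_0a(-1)\big)\prod_{k\ge1}J_0\big(r_k|a(e^{i\lambda_k})|\big)\cdot\E\prod_{I\in\mathcal D_n}J_0(2|c_I|).
\end{equation}

\emph{Step 3: the continuous part.} We adapt the reversed martingale argument for the quadratic variation of Brownian motion \citep{Doob}. For $J\in\mathcal D_l$ and $n\ge l$, let
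\[
Q_n(J)=\sum_{I\in\mathcal D_n,\,I\subset J}|c_I|^2 .
\]
Let $\mathcal F_n$ be generated by all $|c_I|$ with $I\in\bigcup_{k\ge n}\mathcal D_k$. For $I\in\mathcal D_{n+1}$, changing the sign of $M$ on $I\cup(-I)$ preserves the law of $M$ and fixes the generators of $\mathcal F_{n+1}$. So $\E[c_I\overline{c_{I'}}\mid\mathcal F_{n+1}]=0$ for distinct $I,I'\in\mathcal D_{n+1}$, and $\E[Q_n(J)\mid\mathcal F_{n+1}]=Q_{n+1}(J)$. Thus $Q_n(J)$ converges almost surely and in $L^1$.

Let $S$ be the shift, and pick $\lambda_I\in I$. Then
\[
\sum_{I\in\mathcal D_n}\E|c_I\circ S-e^{i\lambda_I}c_I|^2\le(\pi2^{-n})^2\tau(C),
\]
so $Q_n(J)^{1/2}\circ S-Q_n(J)^{1/2}\to0$ in $L^2$. The limit of $Q_n(J)$ is therefore shift invariant, and it equals its mean $\tau(J)$.

It follows that $\sum_{I\in\mathcal D_n}|c_I|^2\to\tau(C)$ and that $\limsup_n\max_{I\in\mathcal D_n}|c_I|^2\le\max_{J\in\mathcal D_l}\tau(J)$ for every $l$. The last bound tends to $0$ as $l\to\infty$, because $\tau$ has no atoms in $C$. Since $|J_0|\le1$ and $J_0(2x)=1-x^2+\mathcal O(x^4)$, the last factor in \eqref{eq:cf} tends to $e^{-\tau(C)}$. This equals $\E e^{i(aG)_0}$, where $G$ is centered Gaussian with spectral measure $\sigma$ restricted to $C\cup(-C)$. As $a$ was arbitrary, \eqref{eq:cf} identifies the law of $X$ as that of \eqref{eq:form}.
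\end{proof}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
By Lemma~\ref{lem:cancel}(a), it suffices to find a filter $D$ such that $DX$ is Gaussian. By Lemma~\ref{lem:allpass}, we may therefore assume $|a|=|b|$ on the unit circle. Then $T=b/a$ extends to a smooth filter of modulus one. Write $T=e^{i\omega}$, and let $v=\omega'$ be the group delay. The function $v$ is real-analytic, even and periodic. It is not constant, since otherwise $T=\pm z^k$.

The process $Y=aX$ is strongly mixing, and $TY=bX\eqd Y$. Hence $T^nY\eqd Y$ for all $n\ge1$.

\emph{Step 1: bands with different delays are independent.} Let $h_1,\dots,h_m$ be smooth filters such that the compact sets $V_l=v(\supp h_l)$ are pairwise disjoint. We claim that $(h_1Y)_0,\dots,(h_mY)_0$ are independent.

Choose $\kappa>0$ so small that the closed $\kappa$-neighbourhoods $V_l^\kappa$ are disjoint. Each of them is a finite union of disjoint closed intervals. The $j$th coefficient of $T^nh_l$ is
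\[
\frac1{2\pi}\int_{-\pi}^\pi h_l(\lambda)e^{i(n\omega(\lambda)-j\lambda)}\,d\lambda .
\]
Suppose $\varrho=\operatorname{dist}(j,nV_l)\ge\kappa n$. On $\supp h_l$, the first derivative of the phase has modulus at least $\varrho$, and each higher derivative is $\mathcal O(n)=\mathcal O(\varrho)$. Repeated integration by parts bounds the coefficient by $C_k\varrho^{-k}$ for every $k$. By \eqref{eq:cont}, the total contribution of these $j$ to $(T^nh_lY)_0$ tends to $0$ in probability.

The remaining part is a linear form in the $Y_j$ with $j\in nV_l^\kappa$. For $l=1,\dots,m$, these indices form a fixed number of blocks whose mutual distances tend to infinity. By (F2), the joint characteristic function of the $(T^nh_lY)_0$ differs from the product of their characteristic functions by $o(1)$. Their joint law does not depend on $n$, which proves the claim.

\emph{Step 2: single bands are Gaussian.} The zeros of $v'$ include $0$ and $\pi$. They split $(0,\pi)$ into finitely many open intervals $I_1,\dots,I_m$, and $v$ is injective on each. Let $h$ be a smooth filter supported in $I_l\cup(-I_l)$, and put $\xi=hY$.

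Choose an even smooth filter $\psi\ge0$ that is supported in $(-\pi/4,\pi/4)$ modulo $2\pi$ and has $\psi_0>0$. The smooth filters $h(\lambda)\psi(N\lambda)$ and $h(\lambda)\psi(N\lambda+\pi)$ have disjoint symmetric supports in $I_l\cup(-I_l)$. These supports have disjoint images under $v$. By Step 1,
\[
\sum_j\psi_j\xi_{jN}\qquad\text{and}\qquad\sum_j(-1)^j\psi_j\xi_{jN}
\]
are independent. By \eqref{eq:cont}, the tails of both series are small uniformly in $N$. By (F2), the pair converges in law to $(U+V,U-V)$ as $N\to\infty$, where
\[
U=\sum_{j\text{ even}}\psi_j\xi^{(j)}\qquad\text{and}\qquad V=\sum_{j\text{ odd}}\psi_j\xi^{(j)}
\]
are independent. Independence of the two components passes to the limit. By (F3), $U$ is normal, and so is its independent summand $\psi_0\xi^{(0)}$.

Thus $(hY)_0$ is normal. The same holds when $h$ is multiplied by any filter, so $hY$ is a Gaussian process. It is centered, because $h=gh$ for a smooth filter $g$ with $g(0)=0$. It is also ergodic, and a centered ergodic Gaussian process has a spectral measure without atoms \citep{Mar}.

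\emph{Step 3: joining the bands.} Let $h$ be a smooth filter that vanishes near the zeros of $v'$. Write $h=\sum_{l=1}^mh_l$, with $h_l$ supported in $I_l\cup(-I_l)$. Let $\sigma_l$ be the spectral measure of the Gaussian process $h_lY$. The level sets of $v$ are finite, so the image of $\sigma_l$ under $v$ has no atoms.

Cut the range of $v$ into $n$ intervals of equal length, with interiors $E_1,\dots,E_n$. Let $g\in C_c^\infty(E_k)$ increase to $\mathds 1_{E_k}$. Then $(g(v)h_lY)_0$ converges in $L^2$ to a centered normal variable $\zeta_{k,l}$ of variance $\sigma_l(v^{-1}E_k)$. By Step 1, the sums $\zeta_k=\sum_l\zeta_{k,l}$, $k=1,\dots,n$, are independent. They add up to $(hY)_0$, and
\[
\sum_{k=1}^n\E\zeta_k^4\le3m^3\sum_{l=1}^m\sum_{k=1}^n\sigma_l(v^{-1}E_k)^2\longrightarrow0\qquad(n\to\infty).
\]
By Lyapunov's central limit theorem, $(hY)_0$ is normal.

Finally, let $\Delta=\prod_{\lambda^*}(\cos\lambda-\cos\lambda^*)$, where $\lambda^*$ runs over the zeros of $v'$ in $[0,\pi]$. By (F1) and \eqref{eq:cont}, $(c\,\Delta^{\ell+1}Y)_0$ is normal for every filter $c$. So $DX$ is Gaussian for $D=\Delta^{\ell+1}a$.
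\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
We may replace $f$ by $f^\circ$. Let $f_+$ and $f_-$ be its even and odd parts. Since $f_\pm[aX]=\frac12(f[aX]\pm f[-aX])$, we have $\mathcal N(f)=\mathcal N(f_+)\cap\mathcal N(f_-)$.

\textbf{Case 1:} $f_+=f_-=0$. Then $\mathcal N(f)=\mathcal P$.

\textbf{Case 2:} $f_+=0$ and $f_-\ne0$. Filters preserve reflection symmetry, so $\Psym\subset\mathcal N(f)$. Conversely, let $X\in\mathcal N(f)$ and apply Proposition~\ref{prop:partner}. If some $w\in O$ has an inequivalent partner $w'$, then $X$ is Gaussian by Theorem~\ref{thm:rigid}, and hence reflection symmetric. Otherwise $wX\eqd-wX$ for all $w\in O$, and by continuity for all $w\in W$. Since $F_0$ is anchored, $W$ contains $1-z^k$ for some $k\ge1$, and Lemma~\ref{lem:cancel}(b) applies. So $\mathcal N(f)=\Psym$.

\textbf{Case 3:} $f_+\ne0$. Proposition~\ref{prop:partner} for $f_+$ and Theorem~\ref{thm:rigid} give $\mathcal N(f)\subset\PG$. Suppose that $\mathcal N(f)$ contains a process $X$, with spectral measure $\sigma$.

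For a Gaussian process $Y$, the value $f[Y]$ is a real-analytic function $\Psi$ of the autocovariances at lags $0,\dots,d-1$. Its domain is the convex open set on which the corresponding Toeplitz matrix is positive definite. For small $t\in\R^d$, the Fej\'er--Riesz theorem gives a filter $a$ with $|a|^2=1+\sum_{j=0}^{d-1}t_j\cos j\lambda$. The autocovariances $\int\cos(k\lambda)|a|^2d\sigma$ of $aX$ are affine in $t$. The linear part is the Gram matrix of $1,\cos\lambda,\dots,\cos(d-1)\lambda$ in $L^2(\sigma)$, which is invertible by Assumption~\ref{as:C}. So $\Psi$ vanishes on an open set, and hence everywhere. Therefore $\mathcal N(f)$ is $\emptyset$ or $\PG$.

Each of the four classes is closed under filtering. If $f[\cdot]$ vanishes on one of them, that class is thus contained in $\mathcal N(f)$. Since $f[\cdot]$ also vanishes on $\mathcal N(f)$, the last assertion follows.
\end{proof}

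\begin{proof}[Proof of Corollary~\ref{cor:part}]
The class $\mathcal N(\mathcal G)$ is the intersection of the classes $\mathcal N(\mathds 1_\pi-\mathds 1_{\pi'})$ over distinct $\pi,\pi'$ in a common class of $\mathcal G$. By Lemma~\ref{lem:noncob}, such a contrast falls under Case 2 above if $\pi'=\pi^{\mathrm{ref}}$, and under Case 3 otherwise. Theorem~\ref{thm:class} gives both claims.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:weiss}]
Write $\check a(z)=a(1/z)$. Since $\varepsilon$ is reversible, the time reversal of $h\varepsilon$ has the law of $\check h\varepsilon$. Thus $h\varepsilon\eqd\check h\varepsilon$. Applying $b\check b$ gives $a\check b\,\varepsilon\eqd\check ab\,\varepsilon$. These two filters are inequivalent by assumption, so Theorem~\ref{thm:rigid} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:erg}]
Processes of the form \eqref{eq:form} are reversible, and filtering preserves this form. So (iv) implies (iii), which implies (ii). Applying (ii) to $a$ and $-a$ gives (i).

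Assume (i). The reduced contrast $\gamma^\circ$ is even, and it is nonzero by Lemma~\ref{lem:noncob}. In Proposition~\ref{prop:partner} we therefore have $r=2$ and $W=\{(1-z)(s+tz):s,t\in\R\}$. The set $O$ contains $w=(1-z)(1-\rho z)$ for all $\rho$ in some open interval $J\subset(0,1)$.

Let $w'=(1-z)(s+tz)$ be the inequivalent partner of $w$. By Lemma~\ref{lem:allpass} and Assumption~\ref{as:C}, $|w'|=|w|$ on the unit circle. That is, $s^2+t^2=1+\rho^2$ and $st=-\rho$. Since $w'\ne\pm w$, we get $w'=\pm(1-z)(z-\rho)$. For $Y=(1-z)X$, stationarity now gives
\[
Y\eqd\pm\frac{1-\rho/z}{1-\rho z}\,Y .
\]
Applying this twice removes the sign:
\[
Y\eqd e^{i\theta_\rho}Y,\qquad\theta_\rho(\lambda)=4\sum_{n\ge1}\frac{\rho^n}n\sin n\lambda,\qquad\rho\in J .
\]

Let $\Theta$ be the set of smooth, odd, periodic real $\theta$ with $e^{i\theta}Y\eqd Y$. It is an additive group, and by \eqref{eq:cont} it is closed in the $C^\infty$ topology. For $\rho\in J$ and $x\in\R$, it therefore contains
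\[
\lim_{k\to\infty}\lfloor xk\rfloor\,(\theta_{\rho+1/k}-\theta_\rho)=4x\sum_{n\ge1}\rho^{n-1}\sin n\lambda .
\]
So $\Theta$ contains the closed linear span of these functions. Let $L$ be a continuous linear functional on the smooth odd functions that annihilates this span. The numbers $L(\sin n\lambda)$ grow at most polynomially, and the power series $\sum_n\rho^{n-1}L(\sin n\lambda)$ vanishes on $J$. Hence $L=0$. By the Hahn--Banach theorem, $Y$ is phase invariant, and Proposition~\ref{prop:phase} gives (iv).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
Write $p^{(k)}=p_{a^{(k)}X}$. The statistics $\hat D_2^{(k)}$ are uniformly bounded. By the ergodic theorem and dominated convergence,
\[
T_n\longrightarrow-\sum_{k\ge1}2^{-k}\|p^{(k)}-p^{(k)}_{\mathcal G}\|^2\qquad\text{almost surely}.
\]
The vector $p_{aX}$ does not change when $a$ is shifted or multiplied by a positive constant. By Assumption~\ref{as:C}, it is continuous in $a$ among nonzero polynomials of bounded degree. So the limit vanishes if and only if $X\in\mathcal N(\mathcal G)$, and $\mathcal N(\mathcal G)=\PG$ by Corollary~\ref{cor:part}.

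Let $X$ be Gaussian with $\sum_j\alpha_j<\infty$. Then $\hat p^{(k)}-\hat p^{(k)}_{\mathcal G}$ is an orthogonal projection of $\hat p^{(k)}-p^{(k)}$. A pattern of $a^{(k)}X$ depends on at most $k+3$ consecutive observations, so
\[
\E\|\hat p^{(k)}-p^{(k)}\|^2\le\frac6n\Big(2k+5+2\sum_j\alpha_j\Big).
\]
By \eqref{eq:D2}, $\E|T_n|=\mathcal O(1/n)$. Both limits of $\PP(T_n<-n^{-1/2})$ follow.
\end{proof}

\end{document}
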